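# Attraction radii in Hebbian nets are hard to approximate, even for orthogonal patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $m$ mutually orthogonal patterns, $2\le m<n$, are stored by Hebb's rule in a binary Hopfield net with $n$ nodes, each has an attraction radius between roughly $n/2m$ and $n/2$. We prove that, for every fixed $\epsilon>0$, it is NP-hard to distinguish a radius below $(1+\epsilon)n/m$ from a radius of at least $\lfloor n/150\rfloor$, already for $m\le\sqrt n$. For such nets the best polynomial time approximation factor is therefore $\Theta(m)$, unless $P=NP$. With $m\ge n^{1-\epsilon}$ orthogonal patterns, it is NP-hard to distinguish a radius below $n^\epsilon$ from one of at least $n^{1-\epsilon}$. The results concern the asymptotic radius, and hold under both synchronous and asynchronous updating.

---

A *Hopfield net* [10] on $n$ nodes is given by a symmetric weight matrix $W$ with zero diagonal. Its state is a vector $x\in\{-1,+1\}^n$. Updating node $\nu$ replaces $x_\nu$ by $\operatorname{sgn}((Wx)_\nu)$, where $\operatorname{sgn}(0)=+1$. All thresholds in this paper are zero. A vector that no update changes is *stable*.

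A *synchronous* net updates all nodes at once, and every computation ends in a cycle of length one or two [8]. An *asynchronous* net updates one node at a time, in any order that keeps returning to every node. Such updates never increase the energy $-x^TWx$, and they lead to a stable vector [10].

*Hebb's rule* stores patterns $\xi^1,\dots,\xi^m\in\{-1,+1\}^n$ by setting
$$W=\Xi\,\Xi^T-mI,$$
where $\Xi$ is the $n\times m$ matrix with the patterns as columns. We speak of an *orthogonal Hebbian net* if $2\le m<n$ and $\Xi^T\Xi=nI$. This is the case without crosstalk: $W\xi^\mu=(n-m)\xi^\mu$, so every pattern is stable. As input to an algorithm, the net is given by $\Xi$.

The *attraction radius* of a stable vector $u$ is the largest $r$ such that every computation starting within Hamming distance $r$ of $u$ converges to $u$. Floréen and Orponen [6] showed that, in general Hopfield nets, it is NP-hard to compute this radius or to approximate it within a factor $n^{1-\epsilon}$. Their weights and thresholds are built to evaluate a formula. This leaves open whether the difficulty can arise for a pattern stored by Hebb's rule.

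We show that it arises even for orthogonal patterns, and we determine its extent. An elementary estimate gives the radius within a factor of about $m$, and we prove that the factor $m/160$ is NP-hard. We also obtain the full $n^{1-\epsilon}$ bound of [6] within this class of nets. We know of no earlier NP-hardness result for the radius of a Hebbian pattern. (For the complexity of analyzing general nets, see [5, 14]. Orthogonal patterns can produce many spurious stable vectors [4], whereas random patterns have linear radii when $m<n/(4\log n)$ [12]. A related line of work shows that restricted isometry of a matrix is hard to certify [2, 15].)

We begin with what is easy. The lower bound below is classical; see Personnaz, Guyon, and Dreyfus [13].

**Theorem 1** *In an orthogonal Hebbian net, under either update mode, the attraction radius $r$ of every pattern satisfies*
$$\frac{n-m}{2m}-1\le r<\frac n2 .$$

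**Proof** Let $x$ be at distance $s$ from a pattern $u$. All weights have absolute value at most $m$, so $u_\nu(Wx)_\nu\ge n-m-2ms$. If $s<(n-m)/2m$, every update therefore sets a node to its value in $u$. On the other hand, any other pattern is a stable vector at distance $n/2$. □

An algorithm approximates the radius *within a factor* $f$ if its answer lies between $r$ and $fr$. By Theorem 1, the answer $n/2$ is within a factor $mn/(n-3m)$ whenever $n>3m$. This factor is $(1+o(1))m$ for $m=o(n)$.

To prove hardness we construct $\Xi$ row by row, since the weight between two nodes is the inner product of their rows. A small *core* of rows encodes an instance of INDEPENDENT SET [7]. The remaining *filler* rows make the columns exactly orthogonal without creating spurious attractors near the patterns. The first lemma provides the core. Its half-integral vectors will account for cycles of length two, and its signs will let us treat all patterns at once.

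**Lemma 1** *From an instance of* INDEPENDENT SET *one can compute in polynomial time an integer $h$, larger than any prescribed constant, a power of two $d$, and vectors $a_1,\dots,a_{2h}\in\{-1,+1\}^d$ as follows. Every $a_i$ has first coordinate $+1$, and $a_{2i-1}\perp a_{2i}$ for $i=1,\dots,h$. Moreover, with $C=(\langle a_i,a_j\rangle/d)_{ij}$ and $\theta=h/2$:*

*(i) If the instance is positive, there is a set $S$ of $h+1$ indices such that $(C\mathbf 1_S)_i\ge\theta+1/d$ for $i\in S$, and $(C\mathbf 1_S)_i\le\theta-1/d$ for $i\notin S$.*

*(ii) If the instance is negative, there is no nonzero $y\in\{0,\pm\frac12,\pm1\}^{2h}$ such that*
$$\operatorname{sgn}(y_i)(Cy)_i\ge\theta\quad\text{whenever }y_i\ne0,\quad\text{with equality whenever }|y_i|=\tfrac12. \tag{1}$$

**Proof** Suppose we are asked for $k_0$ independent vertices in a graph with $s_0\ge k_0$ vertices and $e$ edges. Choose a power of two $k\ge\max\{4,2(s_0+e)\}$, add $k-k_0$ isolated vertices, and ask for $k$ independent vertices. The new graph has $s$ vertices, where $k\le s\le3k/2$. At least $e$ of them are isolated, and $e<k$. Put
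$$h=4k+1,\qquad \delta=\frac1{64k^2},\qquad \beta=\frac{1-6\delta}{4k},\qquad \alpha=\frac{1-\beta}2 .$$
Then $\frac1{5k}\le\beta\le\frac1{4k}$, and
$$1+4k\alpha=\theta+3\delta .$$

The $2h$ indices are of four kinds: the set $V$ of vertices, a set $K$ of $k$ *keys*, a set $L$ of $2k+2$ *ballast* indices, and $5k-s$ *dummies*. Each edge is assigned a key of its own. We want the following off-diagonal entries in $C$:

- $\alpha$ between a ballast index and any other index of $L\cup K\cup V$;
- $2\alpha$ between two keys;
- $2\alpha+2\delta$ between two vertices;
- $-2\delta$ between the key of an edge and each end of that edge;
- $0$ everywhere else.

These are the off-diagonal entries of a convex combination of matrices $zz^T$ with $z\in\{0,\pm1\}^{2h}$. Give weight $\alpha$ to each of $\mathbf 1_{L\cup K\cup V}$ and $\mathbf 1_K-\mathbf 1_V$. Give weight $2\delta$ to $\mathbf 1_V$, and to $\mathbf 1_{\{i\}}-\mathbf 1_{\{v\}}$ whenever $i$ is the key of an edge with end $v$. The remaining weight is at least $\beta-4k\delta>0$, and it goes to $z=0$. All weights are multiples of $1/(256k^3)$.

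Take distinct rows $H_0,H_1,\dots,H_{2h}$ of the Sylvester–Hadamard matrix of order $16k$. They are orthogonal and all begin with $+1$. Build each $a_i$ from $256k^3$ segments of length $16k$, allotted to the vectors $z$ in proportion to their weights, with $z=0$ first. In a segment allotted to $z$, the vector $a_i$ equals $z_iH_0$ if $z_i\ne0$, and $H_i$ otherwise. This realizes $C$ with $d=4096k^4$, and each $a_i$ begins with $+1$.

Pair the keys with distinct vertices, using isolated vertices for the keys of edges. Pair the remaining $s+k+2$ indices of $V\cup L$ with dummies, and the other $4k-2s-2$ dummies with one another. Every pair is orthogonal, and we number the indices accordingly.

Write $y(V)=\sum_{v\in V}y_v$. Suppose that $y=1$ on $L\cup K$ and $0\le y\le1$ on $V$. For a key $i$, direct summation gives
$$(Cy)_i=\theta+3\delta-2\delta(y_v+y_w), \tag{2}$$
where $vw$ is the edge of $i$; the last term is absent if $i$ has no edge. For a vertex $v$ it gives
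$$(Cy)_v=\theta+(2\alpha+2\delta)(y(V)-k)-\beta(1-y_v)+\epsilon_v, \tag{3}$$
where $\epsilon_v=3\delta+2\delta(k-y_v-\deg v)$. Note that $3\delta\le\epsilon_v<\beta/2$.

1. Let $X$ be an independent set of size $k$. Take $S=L\cup K\cup X$, so that $|S|=h+1$, and let $y=\mathbf 1_S$. The value $(Cy)_i$ is $\theta+3\delta+\alpha$ on $L$ and $0$ on the dummies. By (2) and (3), it is at least $\theta+\delta$ on $K\cup X$ and at most $\theta-\beta/2$ on $V\setminus X$. Since $\beta/2\ge\delta\ge1/d$, this proves (i).

2. Let $y\ne0$ satisfy (1). It vanishes on the dummies, where $|(Cy)_i|\le1$. If it also vanished on $L$, we would have $|(Cy)_i|\le s+1<\theta$ on $K\cup V$, forcing $y=0$. So $y_i\neq0$ for some $i\in L$, and
$$\theta\le|(Cy)_i|\le1+\alpha(2k+1)+\alpha\sum_{j\in K\cup V}|y_j| .$$
Hence the last sum exceeds $2k-2\ge s\ge k$. Thus $y$ is nonzero somewhere on $K$ and somewhere on $V$.

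   Replacing $y$ by $-y$ if necessary, let $i$ be a key with $y_i>0$. Then
$$\theta\le(Cy)_i\le\theta+7\delta-\alpha\sum_{j\in L\cup K}(1-y_j).$$
Since $\alpha/2>7\delta$, we get $y=1$ on $L\cup K$. Every vertex now has $(Cy)_v\ge-s-2k\delta>-\theta$, so $y\ge0$ on $V$. Thus (2) and (3) apply.

   Some $y_v$ is positive and $y(V)$ is a multiple of $\frac12$, so (3) forces $y(V)\ge k$. No vertex has $y_v=\frac12$: by (3), $(Cy)_v-\theta$ would be negative if $y(V)=k$, and positive if $y(V)\ge k+\frac12$. So $y$ selects at least $k$ vertices, and by (2) they are independent. This proves (ii). □

Next we complete the core to a net. Let $J$ denote the all-ones matrix. A *filler* of length $\ell$ and multiplicity $D$ is a list $B$ of $D(\ell-1)$ vectors in $\{-1,+1\}^\ell$ with
$$\sum_{b\in B}bb^T=D(\ell I-J).$$
It is *$(\eta,A)$-flat* if, for every sublist $T$ and every $x\in\mathbb R^\ell$,
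$$\sum_{b\in T}\langle b,x\rangle^2\le(\eta D\ell+A|T|)\,\|x\|^2 .$$
Thus no short sublist carries much of any direction. This is a variant of the spread condition used for almost Euclidean subspaces [9].

Take a filler for which $m=2\ell$ is a multiple of $d$, and let $\hat a_i$ be $a_i$ repeated $m/d$ times. Consider one of the $h$ orthogonal pairs $\hat a,\hat a'$. Write vectors of length $m$ in two halves, the first consisting of the $\ell$ coordinates on which $\hat a$ and $\hat a'$ agree. The pair contributes the following rows to $\Xi$:

- a *block* of $D$ copies of $\hat a$, and a block of $D$ copies of $\hat a'$;
- for each $b\in B$, the coordinatewise products of $\hat a$ with $(b,b)$ and with $(b,-b)$.

Nodes with rows of the first kind are *core nodes*, and the others are *filler nodes*. After multiplying all these rows coordinatewise by $\hat a$, their outer products sum to
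$$2D\begin{pmatrix}J&0\\0&J\end{pmatrix}+2D\begin{pmatrix}\ell I-J&0\\0&\ell I-J\end{pmatrix}=DmI .$$
The multiplication does not affect this identity. Each pair contributes $Dm$ rows, so we obtain an orthogonal Hebbian net with
$$n=hDm\ \text{ nodes, of which }\ g=2hD=2n/m\ \text{ are core nodes.}$$

Let $P=\Xi\,\Xi^T/n$ be the orthogonal projection onto the span of the patterns, and let $\Pi_T$ be the coordinate projection onto a set $T$ of nodes. Define $\lambda(R)$ as the maximum of $\|\Pi_TP\|^2=\|P\Pi_T\|^2$ over sets $T$ of at most $R$ filler nodes. If the filler is $(\eta,A)$-flat, then
$$\lambda(R)\le\eta+2AR/n. \tag{4}$$
To see this, fix $w\in\mathbb R^m$ and a pair, and let $(w_1,w_2)$ be the coordinatewise product of $w$ and $\hat a$. The filler rows of the pair have inner products $\langle b,w_1\pm w_2\rangle$ with $w$, and $\|w_1+w_2\|^2+\|w_1-w_2\|^2=2\|w\|^2$. Applying flatness to both signs and summing over the pairs gives $\|\Pi_T\Xi w\|^2\le(\eta n+2A|T|)\|w\|^2$. As $\Xi/\sqrt n$ has orthonormal columns, (4) follows.

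**Lemma 2** *Suppose that $D\ge12dh$, and that $t$ is an integer with*
$$t\ge120g,\qquad \lambda(2t)\le\frac25,\qquad \lambda(50g)\le\frac1{1000dh}.$$

*(i) If the instance is positive, there is a stable vector other than $\xi^1$ within distance $(1+2/h)\,n/m$ of $\xi^1$.*

*(ii) If the instance is negative, every pattern has synchronous attraction radius at least $t$.*

**Proof** Fix a pattern $u$ and write a state as $x=u-2z$. Thus $z_\nu=u_\nu$ if node $\nu$ is *wrong*, and $z_\nu=0$ otherwise. We have
$$Wx=nu-2nPz-mx. \tag{5}$$
Say that $x$ *misleads* a node if updating it at $x$ would make or leave it wrong. By (5), such a node satisfies $|(Pz)_\nu|\ge\frac12-\frac m{2n}\ge0.49$. The first two steps below control the filler nodes; the first is a contraction argument in the spirit of [12].

1. *If $R\le2t$, and $x$ has at most $R$ wrong filler nodes and misleads at least $R$ filler nodes, then $R<D/(4d)$.*

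   Splitting $z$ into its core and filler parts gives $\|Pz\|\le\sqrt g+\sqrt{\lambda(R)R}$. For a set $T$ of $R$ misled filler nodes,
$$0.49\sqrt R\le\|\Pi_TPz\|\le\sqrt{\lambda(R)}\,\|Pz\|\le\sqrt{\lambda(R)g}+0.4\sqrt R .$$
Hence $R\le124\lambda(R)g$. This gives first $R\le50g$, and then $R\le124g/(1000dh)<D/(4d)$.

2. *A computation that starts within distance $t$ of $u$ never has $2t$ or more wrong filler nodes. This holds for synchronous updates and for any sequence of single-node updates.*

   For synchronous updates, apply step 1 with $R=2t$ and use induction. For single-node updates, the energy equals $4n\|(I-P)z\|^2$ plus a constant, so $\|(I-P)z\|\le\sqrt t$ throughout. A state with exactly $2t$ wrong filler nodes would have
$$\|(I-P)z\|\ge\sqrt{\tfrac35\cdot2t}-\sqrt g>\sqrt t,$$
because $t\ge120g$.

3. Assume that the instance is positive. Let $u=\xi^1$, which is $+1$ on the core. Flip the blocks indexed by the set $S$ of Lemma 1; these contain at most $g\le t$ nodes. Now update filler nodes, one at a time, until none of them changes. The resulting state $x$ misleads all its wrong filler nodes. By steps 1 and 2, their number $R$ is less than $D/(4d)$.

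   For a node $\nu$ in block $i$, equation (5) gives
$$\bigl|(Wx)_\nu-2mD\,(\theta-(C\mathbf 1_S)_i)\bigr|\le2mR+m<2mD/d .$$
By Lemma 1(i), the input is negative for $i\in S$ and positive for $i\notin S$. Thus $x$ is stable. Its distance from $u$ is positive and at most $(h+2)D=(1+2/h)n/m$. This proves (i).

4. Assume that the instance is negative, and let $u$ be any pattern. *If the synchronous update takes $x$ to $x'$ and $x'$ to $x$, and both have at most $2t$ wrong filler nodes, then $x=x'=u$.* Here $x=x'$ is allowed.

   Let $R$ be the larger of the two numbers of wrong filler nodes. By step 1, $R<D/(4d)$. Put $\bar x=(x+x')/2=u-2\bar z$.

   Within a block, the input to node $\nu$ is a common value minus $mx_\nu$. So an update either makes the block constant or negates it. Consequently, on each block either $x$ and $x'$ are the same constant, or $x'=-x$. Since $u$ is constant on blocks, $\bar z$ takes a single value $y_i\in\{0,\pm\frac12,\pm1\}$ on block $i$. Moreover, $|y_i|=\frac12$ exactly when $x'=-x$ there.

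   Let $y_i\ne0$ and let $\nu$ lie in block $i$. Then $u_\nu=\operatorname{sgn}(y_i)$, and averaging (5) over $x$ and $x'$ gives
$$\left|\frac{u_\nu(W\bar x)_\nu}{2mD}-\bigl(\theta-\operatorname{sgn}(y_i)(Cy)_i\bigr)\right|\le\frac RD+\frac1{2D}. \tag{6}$$
If $|y_i|=1$, both states mislead $\nu$, so $u_\nu(W\bar x)_\nu\le0$.

   For the case $|y_i|=\frac12$, let $O$ be the set of nodes at which $x$ and $x'$ differ, and let $\Delta=(x-x')/2$. On $O$ we have $x_\nu(Wx)_\nu\le0\le x_\nu(Wx')_\nu$. Since $W+mI$ is positive semidefinite,
$$\sum_{\nu\in O}|(W\bar x)_\nu|\le-\Delta^TW\Delta\le m|O|\le m(g+2R)\le m(2h+1)D .$$
Block $i$ lies in $O$, so one of its $D$ nodes has $|(W\bar x)_\nu|\le(2h+1)m$.

   By (6), $y$ therefore satisfies (1) up to an additive error of at most $(R+h+1)/D<1/(2d)$. Both sides of (1) are multiples of $1/(2d)$, so (1) holds exactly. Lemma 1(ii) gives $y=0$. Now $x$ has at most $R<(n-m)/2m$ wrong nodes in all. As in Theorem 1, $x'=u$, and hence $x=u$.

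Every synchronous computation ends in a cycle of length one or two, so steps 2 and 4 prove (ii). □

It remains to supply flat fillers. The first uses the four-wise independence of dual BCH codes (cf. [1]).

**Lemma 3** *If $\ell$ is an odd power of two, one can construct in time polynomial in $\ell$ a filler of length and multiplicity $\ell$ that is $(\eta,3/(2\eta))$-flat for every $\eta>0$.*

**Proof** Index the coordinates by $\tau\in F=GF(\ell)$. For $\sigma\in F$ and $c\in F\setminus\{0\}$, take the vector
$$b_{\sigma,c}(\tau)=(-1)^{\operatorname{Tr}(c(\tau+\sigma)^3)} .$$
Cubing permutes $F$, so for each $\sigma$ the outer products sum to $\ell I-J$. Thus we have a filler with $D=\ell$.

Put $\chi_{c,f}(\tau)=(-1)^{\operatorname{Tr}(c\tau^3+f\tau)}$. Then $b_{\sigma,c}=\pm\chi_{c,f}$ with $f=\sqrt{c\sigma}+c\sigma^2$. For fixed $c\neq0$, the map $\sigma\mapsto f$ is additive, and its kernel consists of $0$ and the cube root of $1/c$. So each $\chi_{c,f}$ occurs at most twice, up to sign.

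If $\tau_1+\tau_2+\tau_3+\tau_4=0$, then $\sum_j\tau_j^3=(\tau_1+\tau_2)(\tau_1+\tau_3)(\tau_2+\tau_3)$. This vanishes only if the four elements are equal in pairs. Expanding fourth powers therefore gives
$$\sum_{b\in B}\langle b,x\rangle^4\le2\sum_{c,f\in F}\langle\chi_{c,f},x\rangle^4\le6\ell^2\|x\|^4 .$$
By the Cauchy–Schwarz inequality, $\sum_{b\in T}\langle b,x\rangle^2\le\sqrt{6D\ell|T|}\,\|x\|^2$. Finally, $\sqrt{6D\ell|T|}\le\eta D\ell+3|T|/(2\eta)$. □

**Theorem 2** *For every fixed $\epsilon>0$, it is NP-hard to distinguish between the following two cases for a synchronous orthogonal Hebbian net with $n^{1/2-\epsilon}\le m\le n^{1/2}$:*

*(a) there is a stable vector other than $\xi^1$ within distance $(1+\epsilon)n/m$ of $\xi^1$;*

*(b) every pattern has attraction radius at least $\lfloor n/150\rfloor$.*

**Proof** Apply Lemma 1 with $h\ge2/\epsilon$. Use the filler of Lemma 3, where $\ell$ is the least odd power of two exceeding both $10^9d^2h^2$ and $h^{\lceil1/\epsilon\rceil}$. The net has polynomial size. Since $n=hm^2/2$, the number of patterns lies in the stated range.

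Optimizing $\eta$ in (4) gives $\lambda(R)\le\sqrt{12R/n}$. For $t=\lfloor n/150\rfloor$ we obtain
$$\lambda(2t)\le\frac25,\qquad \lambda(50g)\le\sqrt{1200/m}\le\frac1{1000dh}.$$
Also $t\ge240n/m=120g$ and $D=\ell\ge12dh$. Lemma 2 now applies. □

In case (a) the radius of $\xi^1$ is, up to $\epsilon$, at most twice the minimum allowed by Theorem 1. In case (b) it is within a constant factor of the maximum. Repeating the filler multiplies $D$ and preserves flatness, so the theorem also holds with $m\le n^\gamma$ for any fixed $\gamma>0$.

To approach $m=n$ we need a filler whose multiplicity is much smaller than its length. We use the following theorem of Bourgain [3]. For each $q>2$ there is a constant $\Gamma_q$ with this property: among any $N$ mutually orthogonal functions bounded by $1$ on a probability space, there are at least $N^{2/q}$ functions $\varphi_j$ such that
$$\Bigl\|\sum_jx_j\varphi_j\Bigr\|_q^q\le\Gamma_q\Bigl(\sum_jx_j^2\Bigr)^{q/2}\quad\text{for all coefficients }x_j .$$
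We apply it only at constant size and then take tensor powers, a device used for Euclidean sections in [11].

**Lemma 4** *For every fixed integer $p\ge3$ there is a power of two $Q_0>1$ with the following property. For every power $Q$ of $Q_0$, one can construct in time polynomial in $Q$ a filler of length $\ell=Q^{p+1}$ and multiplicity $D=Q^2$ that is $(Q^{-1/p}+p/Q,\ Q^3)$-flat.*

**Proof** Put $q=2+2/p$, and choose $Q_0$ with $Q_0^{1/p}\ge\Gamma_q$. Apply Bourgain's theorem to the columns of a Hadamard matrix of order $Q_0^{p+1}$. We obtain a fixed $\pm1$ matrix with $Q_0^{p+1}$ rows and $Q_0^p$ orthogonal columns, such that the average over its rows $w$ satisfies
$$\mathbb E_w|\langle w,x\rangle|^q\le Q_0^{1/p}\|x\|^q .$$

Such bounds multiply under tensor products. Indeed, if two matrices have constants $\Gamma$ and $\Gamma'$, and $x$ is cut into slices $x_j$, then Minkowski's inequality in $L_{q/2}$ gives
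$$\mathbb E_w\mathbb E_{w'}\Bigl|\sum_jw'_j\langle w,x_j\rangle\Bigr|^q\le\Gamma'\,\mathbb E_w\Bigl(\sum_j\langle w,x_j\rangle^2\Bigr)^{q/2}\le\Gamma\Gamma'\|x\|^q .$$
A tensor power is therefore a $\pm1$ matrix $M$ with $\ell$ rows, $Q^p$ orthogonal columns, and constant $Q^{1/p}$. Every real $\zeta$ satisfies $\zeta^2\le Q^2+Q^{-2/p}|\zeta|^q$. Applying this for unit $x$ and rescaling, we find that every set $T$ of rows of $M$ satisfies
$$\sum_{w\in T}\langle w,x\rangle^2\le(Q^{-1/p}\ell+Q^2|T|)\,\|x\|^2 . \tag{7}$$

Let $F=GF(Q)$. Index the coordinates of the filler by $F^{p+1}$, and the columns of $M$ by $F^p$. For $\tau\in F$, put $e_\tau=(1,\tau,\dots,\tau^p)$. Every point has a unique representation $\phi e_\tau+(0,\omega)$ with $\phi\in F$ and $\omega\in F^p$. For each $\tau$, the filler contains:

- the vector with entries $\chi(\phi)w(\omega)$, for every nontrivial additive character $\chi$ of $F$ and every row $w$ of $M$;
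- $Q$ copies of every nontrivial additive character of $F^{p+1}$ that is constant on the lines of direction $e_\tau$.

These are $(Q-1)\ell+Q(Q^p-1)=Q(\ell-1)$ vectors. Let $E_\tau$ be the operator that averages over the lines of direction $e_\tau$. The outer products of the first kind sum to $Q\ell(I-E_\tau)$, and those of the second kind to $Q(\ell E_\tau-J)$. Summing over $\tau$, we have a filler of multiplicity $Q^2$.

For flatness, let $\|x\|=1$ and let $T$ be a sublist. A vector of the first kind has inner product $\langle w,x_{\tau,\chi}\rangle$ with $x$, where
$$x_{\tau,\chi}(\omega)=\sum_{\phi\in F}\chi(\phi)\,x(\phi e_\tau+(0,\omega)).$$
By Parseval's identity, $\sum_\chi\|x_{\tau,\chi}\|^2\le Q$ for each $\tau$. Applying (7) for each $\tau$ and $\chi$ bounds the contribution of the first kind by $Q^{-1/p}D\ell+Q^3|T|$.

A nontrivial character of $F^{p+1}$ has the form $(-1)^{\operatorname{Tr}\langle c,\cdot\rangle}$ with $c\ne0$. It is constant in direction $e_\tau$ only if $\langle c,e_\tau\rangle=0$, and this polynomial equation has at most $p$ solutions $\tau$. So each character occurs at most $pQ$ times among the vectors of the second kind. Together they contribute at most $pQ\ell=(p/Q)D\ell$. □

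**Theorem 3** *For every fixed $\epsilon>0$, it is NP-hard to distinguish between the following two cases for a synchronous orthogonal Hebbian net with $m\ge n^{1-\epsilon}$:*

*(a) there is a stable vector other than $\xi^1$ within distance $n^\epsilon$ of $\xi^1$;*

*(b) every pattern has attraction radius at least $n^{1-\epsilon}$.*

**Proof** Fix an integer $p\ge\max\{3,4/\epsilon\}$. Apply Lemma 1, and then Lemma 4 with the least power $Q$ of $Q_0$ exceeding $(4000pdh)^p$. The net has $m=2Q^{p+1}$ patterns and $n=2hQ^{p+3}$ nodes, so its size is polynomial. The filler has $\eta\le1/(2000dh)$.

Take $t=\lfloor n/(20Q^3)\rfloor$. By (4),
$$\lambda(2t)\le\eta+\frac15\le\frac25,\qquad \lambda(50g)\le\eta+100Q^{2-p}\le\frac1{1000dh}.$$
Also $t=\lfloor hQ^p/10\rfloor\ge240hQ^2=120g$ and $D=Q^2\ge12dh$. So Lemma 2 applies. Since $Q^4\le n^\epsilon$, we have $(1+2/h)n/m=(h+2)Q^2\le n^\epsilon$ and $t\ge n/Q^4\ge n^{1-\epsilon}$. The first of these inequalities also gives $m\ge n^{1-\epsilon}$. □

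**Corollary 1** *Unless $P=NP$, no polynomial time algorithm approximates the attraction radius of a pattern in a synchronous orthogonal Hebbian net within a factor $n^{1-\epsilon}$, for any fixed $\epsilon>0$. Nor does one approximate it within a factor $m/160$, even on nets with $m\le\sqrt n$, where the factor $(1+o(1))m$ is attainable.*

**Proof** For the first claim, use Theorem 3 with $\epsilon/3$. In case (a) the algorithm would answer less than $n^{1-2\epsilon/3}$, and in case (b) at least $n^{1-\epsilon/3}$. For the second, use Theorem 2 with $\epsilon=1/20$, noting that $1.05/160<1/150$. The upper bound is Theorem 1. □

Finally we turn to asynchronous nets. The same instances work without modification.

**Theorem 4** *Theorems 2 and 3 and Corollary 1 hold for asynchronous orthogonal Hebbian nets.*

**Proof** The two update modes have the same stable vectors, so case (a) is unchanged. For a negative instance, consider any asynchronous computation that starts within distance $t$ of a pattern $u$. By step 2 in the proof of Lemma 2, it ends in a stable vector with fewer than $2t$ wrong filler nodes. By step 4, with $x=x'$, this vector is $u$. Thus case (b) holds for every update order. □

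Three questions remain. We do not know whether $(1+\epsilon)n/m$ in Theorem 2 can be lowered to $(\frac12+\epsilon)n/m$, which would match Theorem 1 exactly. For $m$ well above $\sqrt n$, Theorem 3 falls short of a factor $\Omega(m)$ by a small power of $n$. And our proofs concern the asymptotic radius, so they do not decide whether the two-step radius, which is NP-hard in general nets [6], remains hard for orthogonal patterns.
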